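# Blind noise estimation on smooth manifolds: how much of the $k^2/d^2$ barrier remains

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen (2026) proved that estimating a Gaussian noise level from one sample in $\mathbb R^d$ has minimax risk $d^{-1}+k^2d^{-2}$, up to logarithms, when the signal law is known and has covering complexity $k$. We determine how far the second term falls when the signal lies on a smooth manifold. Let the manifold have dimension $k$ and Hölder smoothness $s>1$ at length scale $\tau$, and let $e^k$ charts cover the support, with $\log d\le k\le cd$. On a fixed interval of noise levels, the minimax risk is, up to constants,
$$\frac1d+\frac{k^2}{d^2}\min\Big\{1,\frac{k}{\tau^2}\Big\}^{2s-2}.$$
Smoothness therefore gives no improvement until $\tau$ exceeds $\sqrt k$. The maximum-likelihood estimator attains this rate up to a logarithm. If $s\ge3$, $\tau\ge C\sqrt k$, and the law is comparable to the volume measure, its risk is of order $d^{-1}$.

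## 1 Introduction

Generative denoisers often work well without being told the noise level (Sun et al., 2025). One explanation is that a noisy sample reveals its own noise level when the data are low-dimensional (Kadkhodaie et al., 2026). Shen (2026) isolated the underlying statistical problem. One observes a single vector
$$Y=X+\lambda^{-1/2}Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,I_d),$$
knows $P$, and estimates the precision $\lambda$ in a fixed interval $\Lambda$. If $e^k$ small balls cover the support of $P$, the minimax mean-squared error is $d^{-1}+k^2d^{-2}$ up to logarithms. The parametric rate is thus lost at $k\approx\sqrt d$.

The law that produces the second term is a random point cloud. Low-dimensional data are more often modeled by a smooth manifold. For the flattest manifolds, subspaces of dimension at most $d/2$, the second term is absent, because the orthogonal complement contains only noise. These two cases leave the following question open:

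*How much of the $k^2/d^2$ term survives on a smooth, curved manifold?*

### 1.1 Our Contributions

We consider laws on an $n$-dimensional manifold with Hölder smoothness $s>1$ at scale $\tau$, whose support is covered by $e^k$ charts. Throughout, $1\le n\le k$ and $\log d\le k\le cd$, and constants depend on $s$ and $\Lambda$.

**Minimax rates.** Theorem 3.1 shows that the minimax risk has order
$$\frac1d+\frac{k^2}{d^2}\quad\text{if }\tau^2\le ck,\qquad\qquad \frac1d+\frac{n^2}{d^2}\Big(\frac n{\tau^2}\Big)^{2s-2}\quad\text{if }\tau^2\ge Ck.$$
For $n=k$ it gives the rate at every $\tau$. There are no logarithmic gaps. The least favorable laws belong to Shen's class, so the theorem measures how much smoothness can improve that result.

The critical scale is $\sqrt k$, although the noise has length of order $\sqrt d$. Smoothness can therefore help even when the distance from $Y$ to the manifold is much larger than $\tau$.

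**Likelihood-based estimation.** For $\tau^2\ge Ck$, the maximum-likelihood estimator (MLE) attains the improved rate with $1/d$ replaced by $(\log d)/d$ (Theorem 3.2). If also $s\ge3$ and $P$ is comparable to the volume measure, its risk has order $1/d$. In contrast, when $\tau^2\le ck$ and $k\ge Cn$, even a volume measure can have risk of order $1/d+k^2/d^2$ (Theorem 3.3).

**Proof ideas.** A manifold in our class can carry a bump of width $\sqrt n$ and height $h\asymp\sqrt n\,(\sqrt n/\tau)^{s-1}$ when $\tau\ge\sqrt n$. Exponentially many bumps, pointing in random normal directions, imitate extra noise of variance $h^2/d$. For the upper bound, we construct a polynomial of size $O(h^2)$ at the signal. Applying the backward heat flow to it gives an estimating equation for the noise variance.

### 1.2 Prior Work

**Blind estimation of the noise level.** The upper bound $d^{-1}+k^2d^{-2}$ is due to Kadkhodaie et al. (2026), and the matching lower bound to Shen (2026). Accuracy at the parametric scale was obtained for subspaces by Sahraee-Ardakan et al. (2026) and for spiked covariance models by Helbling et al. (2026). None of these rates depends on curvature. We use Shen's device of replacing Gaussian components by finite clouds, which builds on Goldfeld et al. (2020).

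**Smooth functionals of a Gaussian mean.** Expanding around an independent pilot and estimating the Taylor polynomial without bias is a method from functional estimation. So is placing bumps on exponentially many separated points. See Nemirovski (2000) and Koltchinskii and Zhilova (2021). There the noise level is known, and the error is the Taylor remainder. Here the noise level is the target, and the error is governed by the square of the remainder.

**Measurement-error models.** Unbiased correction of nonlinear functions of Gaussian data appears in Stefanski (1989). Adjusted least squares applies such corrections to fit algebraic hypersurfaces, and the noise variance, from many observations (Kukush et al., 2004; Usevich and Markovsky, 2016). Our estimating equation is of this type. We analyze it for one observation, with constants independent of dimension.

**Manifold models.** Our smoothness classes are variants of those of Aamari and Levrard (2019). Our pilot uses the stability of manifolds under random projection (Baraniuk and Wakin, 2009), and we prove the version we need.

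## 2 Background

### 2.1 From covering numbers to smooth manifolds

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a multilinear map. Balls are open. Fix $s>1$ and put $m=\lceil s\rceil-1$.

A closed set $M\subset\mathbb R^d$ is an **$(s,\tau)$-smooth $n$-manifold** if every $x\in M$ has a *chart* of the following kind. There are an $n$-dimensional subspace $T$ and a $C^m$ map $\psi:B_T(0,\tau)\to T^\perp$ with $\psi(0)=0$ such that
$$M\cap B(x,\tau)=\{x+v+\psi(v):|v|<\tau\}\cap B(x,\tau),$$
$$\|D^j\psi\|\le\tau^{1-j}\quad(1\le j\le m),\qquad \|D^m\psi(v)-D^m\psi(v')\|\le\tau^{1-s}|v-v'|^{s-m}.\tag{1}$$
The tangent space at $x$ is $\mathcal T_x=(I+D\psi(0))T$. For $s\ge2$, Federer's criterion (1959, Theorem 4.18) shows that $M$ has reach at least $\tau/2$.

Let $\mathcal P_s(n,k,\tau)$ be the class of laws whose support $S$ lies in such a manifold and is covered by at most $e^k$ balls $B(z_i,\tau)$ with $z_i\in S$.

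Shen's class $\mathcal P_{\rm LD}(k,R)$ consists of the laws in $B(0,R)$ whose support is covered by $e^{k-1}$ balls of a radius $r_0\asymp d^{-1/2}$. If $\tau>2r_0$, each such law on an $(s,\tau)$-smooth $n$-manifold belongs to $\mathcal P_s(n,k,\tau)$.

### 2.2 Statistical formulation and likelihood identities

Fix $\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $0<\lambda_{\min}<\lambda_{\max}$. The variance $a=1/\lambda$ ranges over an interval $\mathcal A=[a_-,a_+]$, and errors in $a$ and $\lambda$ are comparable. Define
$$\mathcal R(P)=\inf_{\hat\lambda}\sup_{\lambda\in\Lambda}\mathbb E_{\lambda,P}(\hat\lambda-\lambda)^2,\qquad \mathcal R_s^\star(n,k,\tau)=\sup_{P\in\mathcal P_s(n,k,\tau)}\mathcal R(P).$$
The estimator may depend on $P$.

Let $p_\lambda$ be the density of $Y$, and let $\hat\lambda_{\rm MLE}$ minimize $\ell(\lambda)=-\log p_\lambda(Y)$ over $\Lambda$. If $q_\lambda$ is the posterior law of the signal under precision $\lambda$, then (Shen, 2026, Lemma A.1)
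$$\ell'(\lambda)=-\frac d{2\lambda}+\frac12\mathbb E_{z\sim q_\lambda}|z-Y|^2,\qquad \ell''(\lambda)=\frac d{2\lambda^2}-\frac14\operatorname{Var}_{z\sim q_\lambda}|z-Y|^2.\tag{2}$$

## 3 Results

Unless stated otherwise, constants depend only on $s$ and $\Lambda$. The constant $c_0$ is sufficiently small and $C_0$ is sufficiently large. We assume
$$1\le n\le k,\qquad \log d\le k\le c_0d,\tag{3}$$
which forces $d$ and $k$ to be large. Put
$$\omega=\frac nd\min\Big\{1,\frac n{\tau^2}\Big\}^{s-1}.$$

### 3.1 Results for arbitrary laws on a manifold

**Theorem 3.1 (Smooth support).** *Let $s>1$ and assume (3). For every $\tau>0$,*
$$\frac1d+\omega^2\ \lesssim\ \mathcal R_s^\star(n,k,\tau)\ \lesssim\ \frac1d+\frac{k^2}{d^2}.$$
*The lower bound is witnessed by a law on a connected $C^\infty$ manifold. Moreover:*

*(a) If $\tau^2\ge C_0k$, then $\mathcal R^\star_s(n,k,\tau)\asymp d^{-1}+\omega^2$.*

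*(b) If $\tau^2\le c_0k$, then $\mathcal R^\star_s(n,k,\tau)\asymp d^{-1}+k^2d^{-2}$.*

*All these lower bounds are witnessed by laws with at most $e^{k-1}$ atoms in $B(0,C\sqrt k)$. In particular, for $n=k$ and every $\tau>0$,*
$$\mathcal R^\star_s(k,k,\tau)\asymp\frac1d+\frac{k^2}{d^2}\min\Big\{1,\frac k{\tau^2}\Big\}^{2s-2}.$$

The same rates therefore hold after intersecting the class with $\mathcal P_{\rm LD}(k,R)$, provided $R^2\ge Ck$.

For $n=k$, the rate is parametric exactly when
$$k\lesssim\max\big\{\sqrt d,\ d^{1/(2s)}\tau^{2-2/s}\big\}.$$
For example, take $\tau=\sqrt d$, the length scale of a signal with coordinates of order one. The threshold then moves from $d^{1/2}$ to $d^{1-1/(2s)}$, which is $d^{3/4}$ for $s=2$.

**Theorem 3.2 (Adaptation of the MLE).** *Let $s>1$, and assume (3) and $\tau^2\ge C_0k$. For every $P\in\mathcal P_s(n,k,\tau)$,*
$$\sup_{\lambda\in\Lambda}\mathbb E_{\lambda,P}(\hat\lambda_{\rm MLE}-\lambda)^2\lesssim\frac{\log d}d+\omega^2.$$
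*For $\tau^2<C_0k$, the same bound holds with $k/d$ in place of $\omega$.*

**Proof sketch.** The lower bounds pass a smooth manifold through two well-separated clouds. The upper bound in (a) uses a local polynomial estimating equation and holds for every fixed signal in the support. A change of measure transfers its tail bound to the MLE. Appendix B contains the proofs.

### 3.2 Results for nearly uniform laws

Call $P\in\mathcal P_s(n,k,\tau)$ **$K$-uniform** if its support is the whole manifold $M$ and it has a density $f$ with respect to $n$-dimensional volume such that $\sup f\le K\inf f$.

**Theorem 3.3 (Nearly uniform laws).** *Let $s\ge3$ and $K\ge1$, allow all constants to depend on $K$, and assume (3).*

*(a) If $\tau^2\ge C_0k$, every $K$-uniform $P\in\mathcal P_s(n,k,\tau)$ satisfies*
$$\mathcal R(P)\asymp\sup_{\lambda\in\Lambda}\mathbb E_{\lambda,P}(\hat\lambda_{\rm MLE}-\lambda)^2\asymp\frac1d.$$

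*(b) If $\tau^2\le c_0k$ and $k\ge C_0n$, some $1$-uniform $P\in\mathcal P_s(n,k,\tau)$, supported on a finite union of spheres, has $\mathcal R(P)\asymp d^{-1}+k^2d^{-2}$.*

For these laws, changing $\tau$ by a constant factor can remove the whole term $k^2/d^2$.

**Proof sketch.** In (a), the posterior concentrates in one chart, where it is strongly log-concave. The variance in (2) is then $O(n+\log d)$, so $\ell$ is strongly convex. Part (b) replaces every atom of a hard cloud by a small sphere. Appendix C contains the proofs.

## 4 Techniques

### 4.1 Upper-bound techniques

**Bias of the distance to the manifold.** A natural estimator of $a$ is $\operatorname{dist}(Y,M)^2/(d-n)$. On an $n$-sphere of radius $\tau\gg\sqrt n$, however, tangential noise moves $Y$ outward by about $an/(2\tau)$. The resulting bias has order $n^2/(\tau^2d)$. This is the value of $\omega$ for $s=2$, although the sphere is analytic.

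**A corrected polynomial equation.** Suppose that the signal is within distance $h$ of the graph of a polynomial $p$, and let $F(y,z)=|z-p(y)|^2$. The statistic $G(b)=(e^{-b\Delta/2}F)(Y)$ has mean $F(X)\le h^2$ at $b=a$. Its fluctuations are of order $\sqrt d$ and its slope is of order $-d$. These bounds rest on one fact: for polynomials of bounded degree on $\mathbb R^n$, the Laplacian is bounded independently of $n$ in the supremum norm over a ball of radius $\sqrt n$.

**Choosing the polynomial.** The expansion point must be independent of the noise in the equation. We obtain it from a random half of the ambient space and form the equation in the other half.

### 4.2 Lower-bound techniques

One law must serve both noise levels, so we mix two clouds. The first lies in $\mathbb R^n$. The second has additional variance $\delta$ in all $d$ directions. The first with noise variance $a+\delta$ is nearly indistinguishable from the second with noise variance $a$.

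The clouds in Shen's construction are isotropic. We instead give both clouds a variance of order one along $\mathbb R^n$. This separates their projections by a distance of order $\sqrt n$, while their heights are only of order $\sqrt{d\delta}$. Disjoint bumps interpolate the points, and (1) permits $\delta\asymp\omega$.

## 5 Conclusion

We found the minimax rate of blind noise estimation on $k$-dimensional manifolds of any Hölder smoothness $s>1$ covered by $e^k$ charts, for $\log d\le k\le c_0d$. The $k^2/d^2$ barrier is intact up to $\tau\asymp\sqrt k$ and decays polynomially beyond it.

For $n\ll k$, we have not determined the rate in the window $c_0k<\tau^2<C_0k$. We also do not know whether Theorem 3.3(a) holds for $s<3$, or whether the logarithm in Theorem 3.2 is needed. Our estimators take the manifold as known, and we make no claim about their computational cost.

## A Preliminaries

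We assume (3) throughout and write $\bar n=n+\log d$, so that $\bar n\le2k$.

### A.1 Standard inequalities

**(F1) Testing.** If the observation laws at two variances in $\mathcal A$ a distance $\delta$ apart have total variation distance at most $3/4$, then $\mathcal R(P)\gtrsim\delta^2$ (Tsybakov, 2009, Chapter 2). Every $P$ satisfies $\mathcal R(P)\gtrsim1/d$ (Shen, 2026, Proposition B.1).

**(F2) Gaussian suprema.** Let $\Phi$ be an $L$-Lipschitz map from a subset of the unit ball of $\mathbb R^N$ to $\mathbb R^d$, with $|\Phi|\le L$. Then
$$\mathbb P\big(\sup_v|\langle Z,\Phi(v)\rangle|>L(\sqrt N+\sqrt{2t})\big)\le2e^{-t}.$$
This combines the Sudakov–Fernique inequality with Gaussian concentration (Vershynin, 2018, Chapters 5 and 7).

**(F3) Moments.** For a polynomial $h$ and $t\ge2$, we have $\|h(Z)-\mathbb Eh(Z)\|_{L^t}\le C\sqrt t\,\|\nabla h(Z)\|_{L^t}$ (Pisier, 1986).

**(F4) Random projections.** Let $\Pi$ project onto a uniformly random subspace of dimension $\lfloor d/2\rfloor$, and fix a subspace of dimension $N\ge1$. Except with probability $C^Ne^{-cd}$, all its unit vectors $y$ satisfy $1/4\le|\Pi y|^2\le3/4$. This follows from Vershynin (2018, Lemma 5.3.2) and a net of the unit sphere.

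### A.2 Polynomials in high dimension

For a scalar- or vector-valued polynomial $g$ on $\mathbb R^n$, write $[g]_r=\sup_{|y|\le r}|g(y)|$.

**Lemma A.1.** *If $g$ has degree at most $N$, then for every unit vector $e$ and $j\in\{0,1,2\}$,*
$$|\partial_e^jg(y)|\le C_N\,r^{-j}[g]_r\,(1+|y|/r)^N.$$
*Consequently, $[\Delta g]_r\le C_N[g]_r$ whenever $r^2\ge n$.*

*Proof.* Taking inner products with unit vectors reduces the claim to scalar $g$. All norms on univariate polynomials of degree at most $N$ are equivalent. Applying this on the line through $0$ and $y$ proves the case $j=0$. Applying it to $t\mapsto g(y+rte)$ gives
$$r^j|\partial_e^jg(y)|\le C_N\sup_{|t|\le1}|g(y+rte)|,$$
which proves the other cases. Summing over an orthonormal basis gives $[\Delta g]_r\le C_Nnr^{-2}[g]_r$. ∎

### A.3 Noise along the manifold

**Lemma A.2.** *For each $\theta>0$ there is $C_\theta$ with the following property. Let $S$ be the support of a law in $\mathcal P_s(n,k,\tau)$, with $\tau^2\ge C_\theta k$. Fix $x\in S$ and an orthogonal projection $\Pi$. With probability at least $1-Cd^{-2}$,*
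$$|\langle Z,\Pi(z-x)\rangle|\le\theta|z-x|^2+C_\theta\bar n\qquad\text{for all }z\in S.$$

*Proof.* Fix $z_0\in S$ and $\rho\le\tau$. Apply (F2) to $v\mapsto\Pi(\rho v+\psi(\rho v))$ in the chart at $z_0$. With probability at least $1-2e^{-t}$,
$$\sup_{z\in S\cap B(z_0,\rho)}|\langle Z,\Pi(z-z_0)\rangle|\le2\rho(\sqrt n+\sqrt{2t}).\tag{4}$$

For points near $x$, use (4) with $z_0=x$, $\rho_j=\min\{2^j\sqrt{\bar n},\tau\}$ and $t=2\log d+j$, for all $j\ge0$. Given $|z-x|<\tau$, take the least $j$ with $|z-x|<\rho_j$. The bound is at most
$$C2^j(1+\sqrt j)\bar n\le\theta(4^{j-1}-1)\bar n+C_\theta\bar n.$$
This suffices, because $|z-x|^2\ge4^{j-1}\bar n$ when $j\ge1$.

For the remaining points, use (4) at every covering center $z_i$, with $\rho=\tau$ and $t=k+2\log d$. A Gaussian union bound also gives $|\langle Z,\Pi(z_i-x)\rangle|\le C\sqrt k\,|z_i-x|$ for all $i$. If $z\in B(z_i,\tau)$ and $|z-x|\ge\tau$, the two bounds sum to at most $C\sqrt k\,|z-x|\le\theta|z-x|^2$. The failure probabilities sum to at most $Cd^{-2}$. ∎

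## B Proofs for Arbitrary Laws on a Manifold

### B.1 Two separated clouds

**Lemma B.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa_0\le\kappa\le N\le d$ with $N$ an integer. Let $\beta>0$ and $0<\delta\le a_+-a_-$ satisfy $N\beta+d\delta\le a_-\kappa/4$. Then there are at most $4e^{\kappa/2}\le e^{\kappa-1}$ points $x_i=(u_i,w_i)\in\mathbb R^N\times\mathbb R^{d-N}$ such that:*

1. *$|u_i-u_j|\ge\sqrt{N\beta}/5$ for $i\ne j$;*
2. *$|w_i|^2\le8d\delta$ and $|x_i|^2\le C\kappa$;*
3. *their uniform law $P$ satisfies $\mathcal R(P*\mu)\gtrsim\delta^2$ for every probability measure $\mu$.*

*Proof.* Put $a_0=a_-$, $a_1=a_0+\delta$ and $\Sigma=\beta I_N\oplus0$. The laws
$$\nu_0=\mathcal N(0,\Sigma+\delta I_d),\qquad \nu_1=\mathcal N(0,\Sigma)$$
satisfy $\nu_l*\mathcal N(0,a_lI_d)=\Gamma$ for $l=0,1$, where $\Gamma=\mathcal N(0,\Sigma+a_1I_d)$. Draw $J=\lceil e^{\kappa/2}\rceil$ points from each, all independently.

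*Separation.* Each difference $u_i-u_j$ has density at most $(4\pi\beta)^{-N/2}$. A ball of radius $\rho$ in $\mathbb R^N$ has volume at most $(2\pi e\rho^2/N)^{N/2}$. Thus property 1 fails with probability at most $2J^2(e/50)^{N/2}\le8e^{-0.4\kappa}$.

*Size.* The inequality $\mathbb P(\chi^2_j>8j)\le e^{-j}$, used with $j=N$ and $j=d$, shows that property 2 fails with probability at most $4Je^{-\kappa}$.

*Overlap.* Let $\hat\Gamma_l$ be the empirical law of cloud $l$ convolved with $\mathcal N(0,a_lI_d)$. Write $\varphi_a$ for the density of $\mathcal N(0,aI_d)$ and $\gamma$ for that of $\Gamma$. By independence,
$$\mathbb E\chi^2(\hat\Gamma_l\|\Gamma)=\frac1J\Big(\iint\frac{\varphi_{a_l}(y-x)^2}{\gamma(y)}\,\nu_l(dx)\,dy-1\Big).$$
The integral factors over coordinates. A coordinate with signal variance $\sigma^2$ contributes $1+\sigma^2/a_l$ (Shen, 2026, Lemma B.3). Hence
$$\mathbb E\chi^2(\hat\Gamma_l\|\Gamma)\le J^{-1}e^{(N\beta+d\delta)/a_-}\le e^{-\kappa/4}.$$
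Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, both $\hat\Gamma_l$ are within $1/4$ of $\Gamma$ in total variation, except with probability $8e^{-\kappa/4}$.

For large $\kappa_0$, some realization satisfies all three requirements. The law $P*\mathcal N(0,a_lI_d)$ has $\hat\Gamma_l$ as a mixture component of weight $1/2$. The two observation laws are therefore at distance at most $\frac12+\frac12\cdot\frac12=\frac34$. Convolution with $\mu$ does not increase this distance, and (F1) gives property 3. ∎

### B.2 Lower bound on a smooth graph

**Proposition B.2.** *For every $\tau>0$, there is $P\in\mathcal P_s(n,k,\tau)$ with $\mathcal R(P)\gtrsim d^{-1}+\omega^2$. It has at most $e^{k-1}$ atoms, all in $B(0,C\sqrt k)$, and lies on the graph of a $C^\infty$ map.*

*Proof.* If $n<\kappa_0$, then $\omega^2\lesssim1/d$, and a point mass on a plane suffices by (F1).

Otherwise, set $\varepsilon=\min\{1,\sqrt n/\tau\}$. Apply Lemma B.1 with
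$$\kappa=N=n,\qquad\beta=a_-/8,\qquad\delta=c_1\omega=c_1\frac nd\,\varepsilon^{2s-2},$$
where $c_1\le\min\{a_-/8,\ a_+-a_-\}$ is chosen below.

Let $\rho=\sqrt{n\beta}/10$. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Define
$$\Psi(v)=\sum_iw_i\,\chi\big(|v-u_i|^2/\rho^2\big),\qquad v\in\mathbb R^n.$$
The summands have disjoint supports. Hence $\Psi(u_i)=w_i$, and the graph $M$ of $\Psi$ contains every atom.

By the chain rule, the derivatives of $v\mapsto\chi(|v|^2)$ have operator norms bounded independently of $n$. Therefore $\|D^j\Psi\|\le C\sqrt{d\delta}\,\rho^{-j}$ for $1\le j\le m+1$. The cases $j=m$ and $j=m+1$ bound the $(s-m)$-Hölder constant of $D^m\Psi$ by $C\sqrt{d\delta}\,\rho^{-s}$. For $j\in\{1,\dots,m\}\cup\{s\}$ and small $c_1$,
$$C\sqrt{d\delta}\,\rho^{-j}\le C'\sqrt{c_1}\,\varepsilon^{s-1}n^{(1-j)/2}\le(\varepsilon/\sqrt n)^{j-1}\le\tau^{1-j}.$$
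Thus the charts $\psi(v)=\Psi(v_0+v)-\Psi(v_0)$ satisfy (1). One chart per atom covers the support. Lemma B.1 and (F1) give the risk bound. ∎

### B.3 Lower bound below the critical scale

**Proposition B.3.** *If $\tau^2\le c_0k$, there is $P\in\mathcal P_s(n,k,\tau)$ with $\mathcal R(P)\gtrsim d^{-1}+k^2d^{-2}$. It has at most $e^{k-1}$ atoms, all in $B(0,C\sqrt k)$.*

*Proof.* Apply Lemma B.1 with $\kappa=k$, $N=d$ and $\beta=\delta=c_2k/d$, where $c_2=\min\{a_-/8,\ a_+-a_-\}$. The atoms are separated by $\sqrt{c_2k}/5$.

Let $\mathbb S$ be a round $n$-sphere through the origin, of radius $\rho=C_s\tau$. Over any tangent plane, it is locally the graph of $\rho(1-\sqrt{1-|v|^2/\rho^2})$ times a unit normal. For $C_s\ge2$ and $|v|<\tau$, this function is $1$-Lipschitz, and its derivatives of order $j\ge2$ have norm at most $C_j\rho^{1-j}$. Hence $\mathbb S$ is $(s,\tau)$-smooth when $C_s$ is large.

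For small $c_0$, the translates $x_i+\mathbb S$ are at mutual distance at least $\sqrt{c_2k}/5-2\rho\ge\tau$. Their union is an $(s,\tau)$-smooth $n$-manifold containing the atoms. Lemma B.1 and (F1) give the risk bound. ∎

### B.4 Estimation near a polynomial graph

**Lemma B.4.** *Let $\bar n\le r^2\le cd$ for a small constant $c$, and let $d/4\le d'\le d$. Let $p:\mathbb R^n\to\mathbb R^{d'}$ be a known polynomial of degree at most $m^m$ with $[p]_r\le r$. Observe*
$$U=u+\sqrt a\,Z_1,\qquad V=w+\sqrt a\,Z_2,$$
*where $|u|,|w|\le r$, $a\in\mathcal A$, and $Z_1,Z_2$ are independent standard Gaussian vectors. There is an estimator $\hat a\in\mathcal A$, depending only on $(p,U,V)$, such that for $2\le t\le2\log d$,*
$$\mathbb P\Big(|\hat a-a|>C\Big(\sqrt{\frac td}+\frac{|w-p(u)|^2}d\Big)\Big)\le2e^{-t}.$$

*Proof.* On polynomials, $e^{-b\Delta/2}=\sum_j(-b/2)^j\Delta^j/j!$ is a finite sum, and $\mathbb Eg(y+\sqrt aZ)=(e^{a\Delta/2}g)(y)$. Put
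$$F(y,z)=|z-p(y)|^2,\qquad \pi_b=e^{-b\Delta/2}p,\qquad \phi_b=e^{-b\Delta/2}|p|^2.$$
Define
$$G(b)=(e^{-b\Delta/2}F)(U,V)=|V|^2-bd'-2\langle V,\pi_b(U)\rangle+\phi_b(U),$$
and let $\hat a$ minimize $|G|$ over $\mathcal A$. By construction,
$$\mathbb EG(a)=F(u,w)=|w-p(u)|^2.\tag{5}$$

Since $n\le r^2$ and $t\le2r^2$, every fixed power of $1+|U|/r$ has bounded $L^t$ norm. Lemma A.1 therefore gives, for polynomials $g$ of degree at most $2m^m$,
$$\|g(U)\|_{L^t}\le C[g]_r,\qquad\|\nabla g(U)\|_{L^t}\le C[g]_r/r,\tag{6}$$
where $g$ is scalar in the second bound. The same lemma gives $[\Delta^jp]_r\le Cr$ and $[\Delta^j|p|^2]_r\le Cr^2$ for all $j$.

*Fluctuations.* Put $h=\phi_a-2\langle w,\pi_a\rangle$, so that $[h]_r\le Cr^2$ and
$$G(a)=|V|^2-ad'-2\sqrt a\,\langle Z_2,\pi_a(U)\rangle+h(U).$$
By (F3), the centered $L^t$ norm of $|V|^2$ is at most $C\sqrt{td}$. By (F3) and (6), that of $h(U)$ is at most $C\sqrt t\,r$. Given $U$, the inner product is a centered Gaussian, so (6) bounds its $L^t$ norm by $C\sqrt t\,r$. Markov's inequality and (5) show that, with probability at least $1-e^{-t}$,
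$$|G(a)|\le C\sqrt{td}+|w-p(u)|^2.\tag{7}$$

*Slope.* The function $G'(b)+d'$ is a linear combination of the finitely many variables
$$(\Delta^j|p|^2)(U)-2\langle w+\sqrt aZ_2,(\Delta^jp)(U)\rangle,\qquad 1\le j\le m^m,$$
with coefficients bounded on $\mathcal A$. By (6) and conditioning on $U$, each has $L^t$ norm at most $C(r^2+\sqrt t\,r)\le Cr^2$. Thus, with probability at least $1-e^{-t}$,
$$\sup_{b\in\mathcal A}|G'(b)+d'|\le Cr^2\le d'/2.$$
On this event, $\frac{d'}2|\hat a-a|\le|G(\hat a)-G(a)|\le2|G(a)|$. Together with (7), this proves the lemma. ∎

### B.5 Upper bounds

**Proposition B.5.** *Let $\tau^2\ge C_0k$, and let $S$ be the support of a law in $\mathcal P_s(n,k,\tau)$. There is a randomized estimator $\hat a\in\mathcal A$ such that, for every fixed signal $x\in S$, every $a\in\mathcal A$ and $2\le t\le2\log d$,*
$$\mathbb P\big(|\hat a-a|>C(\sqrt{t/d}+\omega)\big)\le Ce^{-t}.\tag{8}$$

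*Proof.* Draw a uniform subspace $W$ of dimension $\lfloor d/2\rfloor$, independently of $Y$. Let $\Pi$ project onto $W$, and put $\Pi'=I-\Pi$.

**Step 1: geometry of the split.** Choose $\gamma=\gamma(s)\in(0,1)$ so that $\|D\psi(v)-D\psi(0)\|\le1/8$ for $|v|\le\gamma\tau$ in every chart. The set $S$ has a $(\gamma\tau/8)$-net of size at most $e^kC^n$, obtained by mapping Euclidean nets through the covering charts.

By (F4), except with probability $e^kC^ne^{-cd}\le d^{-2}$, both $\Pi$ and $\Pi'$ retain at least half the length of every vector in $\mathcal T_x$ and of every vector from $x$ to a net point. We claim that on this event
$$|\Pi(z-x)|\ge|z-x|/4\quad\text{for all }z\in S,\tag{9}$$
$$|\Pi'y|\ge|y|/4\quad\text{for all }y\in\mathcal T_z,\ z\in S\cap B(x,\gamma\tau).\tag{10}$$

Indeed, suppose that a projection retains half the length of $y_0$, and that $|y-y_0|\le|y|/8$. It then retains at least $7/16-1/8>1/4$ of the length of $y$. We apply this in three cases:

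- If $y=z-x$ and $|y|\ge\gamma\tau$, take $y_0$ from the net.
- If $y=v+\psi(v)$ in the chart at $x$ and $|y|<\gamma\tau$, take $y_0=v+D\psi(0)v$.
- If $y=e+D\psi(v)e$ is tangent at such a point, take $y_0=e+D\psi(0)e$.

**Step 2: a pilot.** Fix a finite $1$-net $S_1\subset S$ and a chart at each of its points. Let $\hat x$ minimize $|\Pi(Y-z)|$ over $S_1$. Compare it with a point $z^\ast\in S_1$ within distance $1$ of $x$:
$$|\Pi(\hat x-x)|^2\le1+2\sqrt a\,|\langle Z,\Pi(\hat x-x)\rangle|+2\sqrt a\,|\langle Z,\Pi(z^\ast-x)\rangle|.$$
Apply (9), and Lemma A.2 conditionally on $W$ with $\theta=1/(64\sqrt{a_+})$. With probability at least $1-Cd^{-2}$,
$$|\hat x-x|\le r:=C_1\sqrt{\bar n},\tag{11}$$
for a constant $C_1\ge1$.

Put $\varepsilon=r/\tau$. Enlarging $C_0$ makes $\varepsilon$ as small as needed, and in particular smaller than $\gamma$. Decreasing $c_0$ ensures $r^2\le cd$. From now on, condition on a value of $(W,\Pi Y)$ for which (10) and (11) hold. The vector $\Pi'Z$ remains standard Gaussian in $W^\perp$.

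**Step 3: a polynomial graph in $W^\perp$.** In the chart $(T,\psi)$ at $\hat x$, write the degree-$m$ Taylor polynomial of $v+\psi(v)$ as $Lv+Q(v)$. Here $L=I+D\psi(0)$, and $Q$ contains the terms of degrees $2,\dots,m$. By (1), $Q(0)=0$ and $Q$ is $C\varepsilon$-Lipschitz on $\{|v|\le8r\}$. Also by (1),
$$x-\hat x=Lv+Q(v)+\xi,\qquad |v|\le r,\quad|\xi|\le r\varepsilon^{s-1}.\tag{12}$$

Put $H=\Pi'LT$, and let $H'$ be its orthogonal complement in $W^\perp$. Since $|Lv|\ge|v|$, (10) shows that $\Pi'L:T\to H$ has an inverse $A$ with $\|A\|\le4$. (Whenever this map is singular, the estimator returns $a_-$.) Note that $\Pi_HL=\Pi'L$ and $\Pi_{H'}L=0$.

Let $u=\Pi_H(x-\hat x)$ and $w=\Pi_{H'}(x-\hat x)$. Projecting (12) gives
$$v=A\big(u-\Pi_HQ(v)-\Pi_H\xi\big),\qquad w=\Pi_{H'}\big(Q(v)+\xi\big).\tag{13}$$
Define polynomials on $H$ by
$$g_0=0,\qquad g_{j+1}(y)=A\big(y-\Pi_HQ(g_j(y))\big),\qquad p=\Pi_{H'}\,Q\circ g_m.$$
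They depend only on $(W,\hat x)$, and $p$ has degree at most $m^m$.

For small $\varepsilon$, induction gives $[g_j]_r\le8r$, and hence $[p]_r\le r$. By (13),
$$|g_{j+1}(u)-v|\le C\varepsilon|g_j(u)-v|+4|\xi|.$$
Since $m\ge s-1$, it follows that $|g_m(u)-v|\le Cr\varepsilon^{s-1}$. The second identity in (13) then yields
$$|w-p(u)|\le Cr\varepsilon^{s-1}.$$

**Step 4: the estimator.** Apply Lemma B.4 to $U=\Pi_H(Y-\hat x)$ and $V=\Pi_{H'}(Y-\hat x)$, with $d'=\lceil d/2\rceil-n$. Its bias term satisfies
$$\frac{|w-p(u)|^2}d\lesssim\frac{\bar n}d\Big(\frac{\bar n}{\tau^2}\Big)^{s-1}\lesssim\omega+\frac{\log d}d.$$
The last term is at most $\sqrt{t/d}$. The events excluded in Steps 1 and 2 have probability at most $Cd^{-2}\le Ce^{-t}$. This proves (8). ∎

**Proposition B.6.** *If $\tau^2<C_0k$, the conclusion of Proposition B.5 holds with $k/d$ in place of $\omega$.*

*Proof.* Let $z_i$ be the covering centers and put $\tilde a=d^{-1}\min_i|Y-z_i|^2$. Let $\zeta$ be the maximum of $|\langle Z,z_i-x\rangle|/|z_i-x|$, with $0/0=0$. Expand the squares and use that some $z_i$ is within $\tau$ of $x$. This gives
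$$-a\zeta^2\le d\tilde a-a|Z|^2\le2\tau^2+a\zeta^2.$$
Except with probability $Ce^{-t}$, we have $\zeta^2\le2(k+t)\le6k$ and $\big||Z|^2-d\big|\le C\sqrt{td}$. Projecting $\tilde a$ onto $\mathcal A$ gives the estimator. ∎

*Proof of Theorem 3.1.* The lower bounds are Propositions B.2 and B.3.

For the upper bounds, integrate the tails in Propositions B.5 and B.6 up to $t=2\log d$. The remaining event contributes $O(d^{-2})$, because $\mathcal A$ is bounded. Averaging $\hat a$ over $W$ removes the randomization without increasing the risk. This gives $d^{-1}+\omega^2$ for $\tau^2\ge C_0k$, and $d^{-1}+k^2d^{-2}$ otherwise.

Finally, $\omega\le k/d$ always, and $\omega\asymp k/d$ when $n=k$ and $\tau^2<C_0k$. ∎

### B.6 MLE upper bound

*Proof of Theorem 3.2.* Put $\tilde\lambda=1/\hat a$ and take $t=2\log d$ in (8). Under every $\lambda\in\Lambda$,
$$\mathbb P_\lambda(|\tilde\lambda-\lambda|>\eta)\le Cd^{-2},\qquad\eta=C\big(\sqrt{(\log d)/d}+\omega\big).$$
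If $\tau^2<C_0k$, use Proposition B.6 and replace $\omega$ by $k/d$.

Consider the $O(d)$ grid points $\lambda_j=\lambda_{\min}+j/d$ in $\Lambda$. The function $\lambda^{-d/2}p_\lambda(y)$ is nonincreasing in $\lambda$. Hence $p_\lambda\le Cp_{\lambda_j}$ whenever $\lambda_j\le\lambda\le\lambda_j+1/d$.

Let $\lambda^\star$ be the true precision. If $|\hat\lambda_{\rm MLE}-\lambda^\star|>2\eta+1/d$, then some $j$ satisfies both $|\lambda_j-\lambda^\star|>2\eta$ and $p_{\lambda^\star}(Y)\le Cp_{\lambda_j}(Y)$. For each $j$ with $|\lambda_j-\lambda^\star|>2\eta$, a change of measure gives
$$\mathbb P_{\lambda^\star}\big(p_{\lambda^\star}(Y)\le Cp_{\lambda_j}(Y),\ |\tilde\lambda-\lambda^\star|\le\eta\big)\le C\,\mathbb P_{\lambda_j}(|\tilde\lambda-\lambda_j|>\eta)\le Cd^{-2}.$$
Summing over $j$ shows that $|\hat\lambda_{\rm MLE}-\lambda^\star|\le2\eta+1/d$ except with probability $C/d$. The risk is therefore $O(\eta^2+1/d)$. ∎

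## C Proofs for Nearly Uniform Laws

### C.1 Lower bound

*Proof of Theorem 3.3(b).* Take $P$ and $\mathbb S$ from Proposition B.3, and let $\mu$ be uniform on $\mathbb S$. Then $P*\mu$ is the normalized volume measure on $\bigcup_i(x_i+\mathbb S)$. This manifold is covered by at most $4e^{k/2}(1+2C_s)^{n+1}$ charts, which is at most $e^k$ when $k\ge C_0n$. Property 3 of Lemma B.1 and (F1) give the lower bound. Theorem 3.1 gives the upper bound. ∎

### C.2 Posterior variance of the energy

**Lemma C.1.** *Under the assumptions of Theorem 3.3(a), fix $x\in M$ and $a\in\mathcal A$, and let $Y=x+\sqrt aZ$. With probability at least $1-Cd^{-2}$,*
$$\sup_{\lambda\in\Lambda}\operatorname{Var}_{z\sim q_\lambda}|z-Y|^2\le C\bar n.$$

*Proof.* Put $\mathcal E(z)=|z-Y|^2-|x-Y|^2$, and let $\tilde q_\lambda\propto e^{-\lambda\mathcal E/2}\,\mathrm{vol}_M$. Since $q_\lambda\le K\tilde q_\lambda$, we have $\operatorname{Var}_{q_\lambda}\mathcal E\le K\operatorname{Var}_{\tilde q_\lambda}\mathcal E$. We bound the latter variance.

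Use the chart $(T,\psi)$ at $x$. Since $s\ge3$, the map $D^2\psi$ is $\tau^{-2}$-Lipschitz. Apply Lemma A.2 with $\Pi=I$. Apply (F2), after rescaling, to the maps $e\mapsto e+D\psi(0)e$ and $(v,e)\mapsto\tau D^2\psi(\tau v)[e,e]$. With probability at least $1-Cd^{-2}$,
$$\tfrac12|z-x|^2-C\bar n\le\mathcal E(z)\le\tfrac32|z-x|^2+C\bar n\qquad(z\in M),\tag{14}$$
$$|\langle Z,e+D\psi(0)e\rangle|+\tau|\langle Z,\partial_e^2\psi(v)\rangle|\le C\sqrt{\bar n}\qquad(|e|=1,\ |v|<\tau).\tag{15}$$
The rest of the proof is deterministic and uniform in $\lambda$.

**Localization.** In every chart, the volume element is $\mathcal J=\sqrt{\det\mathsf g}$, where $\mathsf g=I+D\psi^\top D\psi$. Thus $1\le\mathcal J\le2^{n/2}$.

Put $\alpha=\lambda_{\min}/8$. A ball of radius $\tau$ in $\mathbb R^n$ has volume at most $e^{\alpha\tau^2/2}\int e^{-\alpha|v|^2/2}dv$. Hence $\mathrm{vol}(M)\le C^ne^{k+\alpha\tau^2/2}$. Splitting $M$ into $B(x,\tau)$ and its complement gives
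$$\int_Me^{-\alpha|z-x|^2}\,d\mathrm{vol}\le C^n+C^ne^{k-\alpha\tau^2/2}\le 2C^n.$$

The region $|v|\le\sqrt n$ of the chart has volume at least one. By (14), the normalizing constant of $\tilde q_\lambda$ is therefore at least $e^{-C\bar n}$. Using (14) again,
$$\mathbb E_{\tilde q_\lambda}e^{\alpha|z-x|^2}\le e^{C\bar n}.\tag{16}$$
It follows that $\mathbb E_{\tilde q_\lambda}|z-x|^2\le C\bar n$ and $\mathbb E_{\tilde q_\lambda}\mathcal E^4\le C\bar n^4$.

Let $\Omega\subset M$ be the region $|v|<\tau/4$ of the chart. Every point outside $\Omega$ has $|z-x|\ge\tau/4$. For large $C_0$, (16) gives $\tilde q_\lambda(\Omega^c)\le e^{-2\bar n}$.

**Convexity in the chart.** On $\Omega$,
$$\mathcal E(v)=|v|^2+|\psi(v)|^2-2\sqrt a\,\langle Z,v+\psi(v)\rangle.$$
For a unit vector $e$,
$$\partial_e^2\mathcal E=2+2|\partial_e\psi|^2+2\langle\psi,\partial_e^2\psi\rangle-2\sqrt a\,\langle Z,\partial_e^2\psi\rangle.$$
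By (1) and (15), each of the last two terms is at most $1/2$ in absolute value. Hence $I\preceq\nabla^2\mathcal E\preceq5I$. With (15), this gives $|\nabla\mathcal E(v)|\le C\sqrt{\bar n}+5|v|$.

Along a line traversed at unit speed, (1) gives $\|\mathsf g'\|\le2/\tau$, and $\|\mathsf g''\|\le4/\tau^2$ almost everywhere. Since $\mathsf g\succeq I$,
$$|(\log\mathcal J)''|=\tfrac12\big|\operatorname{tr}\big(\mathsf g^{-1}\mathsf g''-(\mathsf g^{-1}\mathsf g')^2\big)\big|\le\frac{4n}{\tau^2}\le\frac{\lambda_{\min}}4.$$
Therefore $\tilde q_\lambda(\cdot\mid\Omega)$ is $(\lambda_{\min}/4)$-strongly log-concave in the coordinate $v$. The Poincaré inequality for such laws (Brascamp and Lieb, 1976) gives
$$\operatorname{Var}_{\tilde q_\lambda}(\mathcal E\mid\Omega)\le\frac4{\lambda_{\min}}\mathbb E_{\tilde q_\lambda}\big[|\nabla\mathcal E|^2\mid\Omega\big]\le C\bar n.$$

**Combining the regions.** The conditional mean $\bar{\mathcal E}=\mathbb E_{\tilde q_\lambda}[\mathcal E\mid\Omega]$ is $O(\bar n)$. By the Cauchy–Schwarz inequality on $\Omega^c$,
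$$\operatorname{Var}_{\tilde q_\lambda}\mathcal E\le\mathbb E_{\tilde q_\lambda}(\mathcal E-\bar{\mathcal E})^2\le C\bar n+C\bar n^2e^{-\bar n}\le C\bar n.\qquad∎$$

### C.3 MLE localization

*Proof of Theorem 3.3(a).* Let $\lambda^\star$ be the true precision. By (2), Lemma C.1 and $\bar n\le2c_0d$, we have $\ell''\ge cd$ on $\Lambda$, except with probability $Cd^{-2}$. On this event, the inequality $\ell(\hat\lambda_{\rm MLE})\le\ell(\lambda^\star)$ implies
$$|\hat\lambda_{\rm MLE}-\lambda^\star|\le C|\ell'(\lambda^\star)|/d.$$
By (2), $2\ell'(\lambda^\star)$ is the conditional expectation of $(|Z|^2-d)/\lambda^\star$ given $Y$. Jensen's inequality gives $\mathbb E\,\ell'(\lambda^\star)^2\le d/(2\lambda_{\min}^2)$. The risk of the MLE is therefore $O(1/d)$, and (F1) supplies the matching lower bound. ∎
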